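# A Nearly Quadratic Gap Between Recognizing Random Labels and Estimating Instance-Independent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

If $n$ datapoints suffice to tell whether the labels of a dataset are completely random, how many are needed to learn its noise model? The question comes from a proposal to estimate noise transition matrices by injecting label noise and consulting a maximum-entropy discriminator. We answer it up to logarithmic factors in the following setting. The number $k$ of classes is fixed, correct labels come from a known function class, and instances are i.i.d. from an unknown distribution. The discriminator must detect a fixed small entropy deficit for every distribution and every noise matrix.

Our main result is an explicit class of halfspaces with a polynomial-time discriminator on $n$ datapoints, for which no procedure given $n^2/\mathrm{polylog}\,n$ datapoints can tell clean labels from labels flipped with probability $0.49$. The same holds for any two well-conditioned binary noise models with non-negligible classes and equal label frequencies. We also determine the worst-case exponents at constant accuracy. For a well-conditioned matrix with non-negligible classes, the exponent is $2$ for every $k$. For the level of symmetric noise, it is $2$ when $k=2$ and $3/2$ when $k\ge3$.

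## 1 Introduction

Estimators of a noise transition matrix $Q$ usually begin by learning to predict labels (Patrini et al., 2017; Xia et al., 2019). Even the recent finite-sample guarantees of de Juan et al. (2026) depend on the quality of a learned selective classifier. Anonymous (n.d.) proposed a different primitive: a *discriminator* that only recognizes datasets of maximum entropy. Their framework adds noise until the discriminator can no longer tell the dataset from a uniformly relabeled one, and infers $Q$ from the amount $\alpha_{\min}$ that was added. A noisier dataset is expected to need less.

Their consistency theorem is asymptotic, and it assumes a function that separates any two entropy levels. We do not use that theorem. We ask what the maximum-entropy test alone provides: how much data does the best possible estimator need, compared with the discriminator?

Several earlier results are related. Vadhan (2017) and Kothari & Livni (2018) turn tests against random labels into efficient learners, the latter with cubic sample overhead. These reductions give no lower bound for noise estimation, which can be much easier than learning. For distributions on $d$ symbols, testing for maximum entropy takes $\Theta(\sqrt d)$ samples (Paninski, 2008), while estimating entropy takes $\Theta(d/\log d)$ (Valiant & Valiant, 2011). That gap does not transfer to label noise: on $d$ instances, repeated instances reveal a symmetric noise level after $O(\sqrt d)$ draws.

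The closest result we know is due to Kong & Valiant (2018). In Gaussian linear regression with unknown, well-conditioned covariance, estimating the noise variance to within $\varepsilon$ takes roughly $d^{1-1/\log(1/\varepsilon)}$ samples. Detection there takes $O(\sqrt d)$, so their gap approaches a quadratic one as $\varepsilon\to0$. Our discriminator works under every distribution, and our gap is quadratic up to logarithms even for telling no noise from almost total noise.

Our contributions, for fixed $k$ and an unknown instance distribution, are these:

- We construct classes on which discrimination takes $n$ datapoints, yet any two regular noise models (Section 2.1) with equal label frequencies are indistinguishable. This lasts up to $\tilde\Omega(n^2)$ datapoints for $k=2$, and $\tilde\Omega(n^{3/2})$ for $k\ge3$.
- We show that both exponents are optimal. For $k\ge3$, a discriminator valid for all noise matrices guarantees that a symmetric noise level can be estimated from $O(n^{3/2})$ datapoints.
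- We show that estimating a whole regular matrix has worst-case cost $\tilde\Theta(n^2)$ for every $k$.

## 2 Setting and Main Results

Throughout, logarithms are natural, $u=(1/k,\dots,1/k)$, $\mathbf e_i$ is a standard basis vector, and $Q_z$ is row $z$ of $Q$. We write TV for total variation distance.

### 2.1 Datasets with label noise and their entropy

Let $\mathcal F$ be a class of functions from a countable set $\mathcal X$ to $[k]$. A *model* over $\mathcal F$ is a triple $(\mu,f,Q)$, where $\mu$ is a distribution on $\mathcal X$, $f\in\mathcal F$, and $Q$ is row-stochastic. A dataset consists of i.i.d. pairs $(X,Y)$, with $X\sim\mu$, correct label $Z=f(X)$, and given label $Y\sim Q_Z$. The class prior is $\pi_z=\Pr(Z=z)$, and the entropy is

$$H=-\sum_z\pi_z\sum_yQ_{zy}\log Q_{zy}.$$

A *baseline* dataset has i.i.d. instances and independent uniform labels.

We call $(\pi,Q)$ *$\kappa$-regular* if every $\pi_z\ge\kappa$, $Q$ is invertible, and every entry of $Q^{-1}$ has absolute value at most $1/\kappa$. Noise is *symmetric of level* $\eta\in[0,1-1/k]$ if all off-diagonal entries of $Q$ equal $\eta/(k-1)$.

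### 2.2 Underlying intuition for the gap

We split the instance space into $d$ cells, each with its own linear classifier in dimension $\mathrm{polylog}\,d$. Two datapoints in one cell give faint evidence against random labels. For $k=2$, about $\sqrt d$ datapoints supply enough such pairs, up to logarithms.

A dataset of size $d$ puts only $O(\log d)$ datapoints in each cell. We must make each cell conceal $Q$ with error far below $1/d$. To do so, we give each instance two slots, each with a hidden key. Under an *even* key, a linear functional reads the slot exactly. Under an *odd* key, the slot holds only a very noisy view of its content. A few datapoints almost never reveal the parity.

In world $b\in\{0,1\}$, slot $b$ carries the correct label and the other slot is a decoy. Each world must forge the noisy view that the other world leaks. It must do this without looking at the given label, or the noise would depend on the instance. This leads to a coupled system of moment equations, which we solve by a doubling scheme.

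### 2.3 Discriminators and estimators

**Definition 2.1.** An *$(n,\delta)$-discriminator* for $\mathcal F$ is a randomized test on $n$ datapoints. For every $\mu$, it accepts baseline datasets with probability at least $2/3$. For every model over $\mathcal F$ with $H\le\log k-\delta$, it rejects with probability at least $2/3$.

**Definition 2.2.** Pairs $(\pi^0,Q^0)$ and $(\pi^1,Q^1)$ are *$(N,\xi)$-indistinguishable* over $\mathcal F$ if there are two random models over $\mathcal F$, with exactly these priors and matrices, whose datasets of size $N$ have laws within TV distance $\xi$. The model is drawn once for the whole dataset.

Put $\vartheta_2=2$, and $\vartheta_k=3/2$ for $k\ge3$. Let $Q^*$ exchange labels $1$ and $2$ with probability $1/3$ and leave the other labels unchanged.

**Theorem 2.3.** *Fix $k\ge2$ and $\delta,\kappa>0$. For all large $n$ there are classes $\mathcal F$ and $\mathcal F'$, each with a polynomial-time $(n,\delta)$-discriminator, such that:*

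1. *Over $\mathcal F$, any two $\kappa$-regular pairs with $\pi^0Q^0=\pi^1Q^1$ are $(N,1/n)$-indistinguishable for all $N\le n^{\vartheta_k}/(\log n)^{700k}$.*
2. *Over $\mathcal F'$, the pairs $(u,I)$ and $(u,Q^*)$ are $(N,1/n)$-indistinguishable for all $N\le n^2/(\log n)^{700k}$.*

The condition $\pi^0Q^0=\pi^1Q^1$ cannot be dropped, since $\pi Q$ is the law of the given label. Part 1 covers clean labels against symmetric noise of any fixed level below $1-1/k$. Thus entropy $0$ is confused with entropy arbitrarily close to $\log k$.

Processing cannot increase TV distance. Hence relabeled datasets, networks trained on them, and the resulting $\alpha_{\min}$ also have laws within $1/n$ in the two cases, whatever discriminator is used.

Now fix an accuracy $\varepsilon$. Let $N_{\rm sym}(n)$ be the least $N$ such that every class with an $(n,\delta)$-discriminator has an estimator on $N$ datapoints that, under every model with symmetric noise, finds $\eta$ to within $\varepsilon$ with probability at least $2/3$. Define $N_{\rm mat}(n)$ likewise for estimating $Q$ in every $\kappa$-regular model, entrywise and up to a permutation of rows.

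**Theorem 2.4.** *Fix $k\ge2$, $0<\delta\le1/(4k)$, $0<\kappa\le1/k$ and $0<\varepsilon\le1/10$. There is a constant $C$ such that, for all large $n$,*

$$\frac{n^{\vartheta_k}}{(\log n)^{700k}}\le N_{\rm sym}(n)\le Cn^{\vartheta_k},\qquad \frac{n^2}{(\log n)^{700k}}\le N_{\rm mat}(n)\le Cn^2.$$

## 3 Realization of the Gap Using Cell-wise Linear Classifiers

Given $d$, let $R$ be the least power of two with $R\ge2\log_2d+4$, and put $p=32R^{77}$. For $h\in\{2,k\}$, let

$$\mathcal X=\big([d]\times\{x\in\mathbb Z^p:\|x\|_1\le p\}\big)\sqcup\{\star_{h+1},\dots,\star_k\}.$$

We call $s$ the *cell* of $(s,x)$. A function in $\mathcal F_d^h$ is specified by vectors $w_1,\dots,w_d\in\{-1,0,1\}^p$ and thresholds $\theta_1<\dots<\theta_{h-1}$ in $(\mathbb Z+\frac12)\cap[-p,p]$:

$$f(s,x)=1+\#\{z:\langle w_s,x\rangle>\theta_z\},\qquad f(\star_z)=z.$$

For $k=2$, these are halfspaces on block-sparse vectors in $\mathbb R^{dp}$.

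Put $\Delta=\delta/k$, $\tilde x=(1,x)/(2p)$, and $\psi(x,y)=(\mathbf e_y-u)\otimes\tilde x^{\otimes(k-1)}$. Note that $\|\psi\|_2\le1$. The discriminator is a kernel version of the classical collision test.

**Algorithm 1: a discriminator for $\mathcal F_d^h$.**

1. Within each cell, group the datapoints into disjoint pairs in order of arrival. Let $J$ be the total number of pairs.
2. Let $S$ be the sum of $\langle\psi(x,y),\psi(x',y')\rangle$ over these pairs. Reject if $S>3\sqrt J$.
3. If $h=2$, let $A$ range over the union of all cells and the singletons $\{\star_z\}$. Reject if some empirical mean of $(\mathbf e_Y-u)\mathbf 1\{X\in A\}$ has $\ell_1$ norm above $\Delta/(4k)$.
4. Otherwise accept.

**Proposition 3.1.** *Fix $k$, $\delta$ and $h\in\{2,k\}$. For large $d$, Algorithm 1 is an $(n,\delta)$-discriminator for $\mathcal F_d^h$ for some $n\le d^{1/\vartheta_h}(\log d)^{308k}$.*

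**Proposition 3.2.** *Fix $k$, $\kappa$ and $h\in\{2,k\}$, and let $d$ be large. Take any two $\kappa$-regular pairs on $h$ classes with $\pi^0Q^0=\pi^1Q^1$. Extend the priors by zeros and the matrices by an identity block. The resulting pairs are $(N,1/d)$-indistinguishable over $\mathcal F_d^h$ for all $N\le d$.*

## 4 Concluding Remarks

A maximum-entropy discriminator guarantees that regular noise models can be learned, but possibly only from almost quadratically more data. No choice of relabelings or features avoids this cost. For $k\ge3$, the thesis that noise can be estimated without classifying holds in a precise worst-case form: our $O(n^{3/2})$ estimator of the symmetric level only rules out one label per instance.

The results have limits. The lower bounds assume that the estimator has no clean subset and does not know $\mu$. The upper bounds are statistical, not computational, and they use the discriminator's validity for singular matrices and arbitrary priors. We have not optimized the logarithmic factors, and we do not know whether they can be removed.

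## References

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

Anonymous. An information-theoretic framework for learning models of instance-independent label noise. Manuscript under double-blind review, n.d.

S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

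P. Kothari and R. Livni. Agnostic learning by refuting. *ITCS*, 2018; arXiv:1709.03871.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

C. Peikert and B. Waters. Lossy trapdoor functions and their applications. *STOC*, 2008.

S. Vadhan. On learning vs. refutation. *COLT*, 2017.

G. Valiant and P. Valiant. Estimating the unseen. *STOC*, 2011.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

X. Xia et al. Are anchor points really indispensable in label-noise learning? *NeurIPS*, 2019.

## Appendix

- Section A proves Proposition 3.1.
- Section B proves Proposition 3.2, the main construction.
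- Section C gives the upper bounds.
- Section D deduces the two theorems.

## A Analysis of the Discriminator

Fix a model, and put $r_z=Q_z-u$. For a cell $s$ of positive mass, put $\beta_s=\mathbb E[\|r_Z\|_1\mid s]$. Define $\gamma$ by $1/\gamma=k(6p^2)^{2(k-1)}$.

**Lemma A.1.** $\|\mathbb E[\psi\mid s]\|_2^2\ge\gamma\beta_s^2$.

*Proof.* Fix a label $y$, and count zero as positive. Take the product of $2(\langle w_s,x\rangle-\theta_z)$ over those $z<h$ for which $r_{z,y}$ and $r_{z+1,y}$ have different signs. Each factor is an odd integer. With a suitable overall sign, the product $F_y$ therefore satisfies $r_{f(s,x),y}F_y(x)\ge|r_{f(s,x),y}|$ for every $x$.

Pad the product to $k-1$ factors with the constant $1$. Each factor is a linear functional of $\tilde x$ of norm at most $6p^2$. So $F_y(x)=\langle\Lambda_y,\tilde x^{\otimes(k-1)}\rangle$ with $\|\Lambda_y\|_2\le(6p^2)^{k-1}$. The tensor $\Lambda=\sum_y\mathbf e_y\otimes\Lambda_y$ has $\|\Lambda\|_2^2\le1/\gamma$ and $\langle\Lambda,\mathbb E[\psi\mid s]\rangle\ge\beta_s$. Apply Cauchy–Schwarz. □

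**Lemma A.2.** *Let $n\le d/4$ be even, let $G$ be a set of cells, and let $J_G$ count the pairs in $G$. Then $\mathbb EJ_G\ge n^2\mu(G)^2/(8d)$ and $\operatorname{Var}J_G\le2\,\mathbb EJ_G$.*

*Proof.* A cell of mass $q$ contributes $g(q)=nq/2-(1-(1-2q)^n)/4$ pairs on average. We have $g(0)=g'(0)=0$ and $g''(q)=n(n-1)(1-2q)^{n-2}$. Hence $g$ is convex, and $g(q)\ge n^2q^2/8$ for $q\le1/(4n)$. Jensen's inequality gives $\mathbb EJ_G\ge d\,g(\mu(G)/d)$, which proves the first bound.

Deleting a datapoint lowers $J_G$ by $0$ or $1$, and at most $2J_G$ datapoints lower it. The Efron–Stein inequality gives the second bound. □

*Proof of Proposition 3.1.* Condition on which cell or $\star_z$ each datapoint occupies. The summands of $S$ are then independent and bounded by $1$ in absolute value. A pair in cell $s$ has mean $\|\mathbb E[\psi\mid s]\|_2^2\ge0$.

For a baseline dataset these means vanish, so step 2 rejects with probability at most $1/9$ by Chebyshev's inequality. Once $n$ exceeds a constant, all empirical means in step 3 are within $\Delta/(5k)$ of their expectations with probability at least $8/9$. So baseline datasets are accepted with probability at least $7/9$.

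Now suppose $H\le\log k-\delta$. Since $\mathrm{KL}(Q_z\|u)\le k\|r_z\|_2^2\le k\|r_z\|_1$, we have

$$\sum_z\pi_z\|r_z\|_1\ge\Delta.\tag{1}$$

Let $G$ be the set of cells with $\beta_s\ge\Delta/4$. Suppose that $\mu(G)\ge\Delta/4$ and that $n^2/d$ exceeds a large constant. By Lemma A.2, with probability at least $8/9$,

$$J_G\ge n^2\Delta^2/(256d).$$

By Lemma A.1 and Chebyshev's inequality, step 2 then rejects with conditional probability at least $8/9$, provided that

$$\gamma\Delta^2J_G/16>6\sqrt J.\tag{2}$$

*Case $h=k\ge3$.* Since $\beta_s\le2$, (1) gives $\mu(G)\ge\Delta/4$. As $J\le n$, (2) holds once $n\ge C(d/\gamma)^{2/3}$, where $C=C(k,\delta)$.

*Case $h=2$.* The expectations in step 3 are $\pi_1r_1+\pi_2r_2$ and $\pi_zr_z$ for $z\ge3$. If one has norm at least $\Delta/(2k)$, step 3 rejects with probability at least $8/9$.

Otherwise $\pi_1\|r_1\|_1$ and $\pi_2\|r_2\|_1$ differ by at most $\Delta/(2k)$, and by (1) their sum is at least $\Delta-(k-2)\Delta/(2k)$. So each is at least $\Delta/4$. It follows that every cell of positive mass lies in $G$, and that $\mu(G)\ge\Delta/4$. Now $J=J_G$, so (2) holds once $n\ge C\sqrt d/\gamma$.

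Finally, $1/\gamma=O_k((\log d)^{308(k-1)})$. For large $d$, the least admissible even $n$ is at most $d/4$ and satisfies the stated bound. □

## B Proof of Indistinguishability

Take $d$ large enough that $R\ge\max\{8,h+1,1/\kappa\}$. A *message* is an integer $a\in[hR]$, and its class is $z(a)=\lceil a/R\rceil$. In world $b$, messages have law $\nu_b(a)=\pi^b_{z(a)}/R$. Note that $1+a\le R^2$ and $\nu_b(a)\ge R^{-2}$.

### B.1 A coupled moment problem

For $M:[hR]\to\mathbb R$, define the row vector

$$T_i^b(M)=\sum_a\nu_b(a)\,a^iM(a)\,Q^b_{z(a)}\in\mathbb R^h.$$

**Lemma B.1.** *Let $L\le R$, $b\in\{0,1\}$ and $t_0,\dots,t_{L-1}\in\mathbb R^h$. There is an $M$ with $T_i^b(M)=t_i$ for all $i<L$ and $\|M\|_\infty\le R^{2L+1}\max_i\|t_i\|_1$.*

*Proof.* Put $c_{z,i}=(t_i(Q^b)^{-1})_z$, so that $|c_{z,i}|\le R\|t_i\|_1$. In each class $z$, choose $L$ messages as interpolation nodes, and let $\sum_i\ell_{a,i}x^i$ be the Lagrange polynomial of node $a$. The nodes are distinct integers, so $\sum_i|\ell_{a,i}|\le R^{2(L-1)}$.

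Set $\nu_b(a)M(a)=\sum_i\ell_{a,i}c_{z,i}$ at the nodes of class $z$, and $M=0$ off the nodes. Interpolating $x^j$ shows that $\sum_aa^j\ell_{a,i}=\mathbf 1\{i=j\}$ within each class, for $i,j<L$. Hence $T_j^b(M)=\sum_zc_{z,j}Q_z^b=t_j$. The norm bound follows from $\nu_b(a)\ge R^{-2}$. □

**Lemma B.2.** *There are functions $M_j^b$, for $b\in\{0,1\}$ and $0\le j<R$, with $M_0^b=1$, $\|M_j^b\|_\infty\le R^{32j}$, and*

$$T_i^0(M_j^0)=T_j^1(M_i^1)\qquad(0\le i,j<R).\tag{3}$$

*Proof.* Equation $(0,0)$ is the hypothesis $\pi^0Q^0=\pi^1Q^1$. We proceed through stages $L=2,4,\dots,R$. Before stage $L$, the functions with index below $L/2$ are defined and satisfy their equations. The stage has two steps, each using Lemma B.1 with unused targets set to zero.

1. For each $L/2\le i<L$, choose $M_i^1$ to satisfy the equations $(i,j)$ with $j<L/2$.
2. For each $L/2\le j<L$, choose $M_j^0$ to satisfy the equations $(i,j)$ with $i<L$.

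Every target involves only functions already chosen, and afterwards (3) holds for all $i,j<L$.

If the functions chosen before a step are bounded by $B$, its targets have $\ell_1$ norm at most $R^{2(L-1)}B$. The new functions are then bounded by $R^{4L}B$. After stage $L$, all functions are therefore bounded by $R^{8(2+4+\dots+L)}\le R^{16L}$. A function created at this stage has index at least $L/2$, which gives the claim. □

Doubling is what keeps the exponent linear in $j$. Adding one index at a time would give only the bound $R^{O(j^2)}$, which is too weak for the next step.

### B.2 Forging the noisy view

Put $\varrho=R^{-34}$. We pass from moments to TV distance by a Hermite expansion, as is standard for Gaussian mixtures (see Wu & Yang, 2020).

**Lemma B.3.** *There are probability laws $K_b(a)$ on $\mathbb R$ with the following property. Draw $a\sim\nu_b$ and then, independently given $a$,*

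$$Y\sim Q^b_{z(a)},\qquad V_b\sim\mathcal N(\varrho a,1),\qquad V_{1-b}\sim K_b(a).$$

*The laws $\mathcal L_b$ of $(Y,V_0,V_1)$ satisfy $\mathrm{TV}(\mathcal L_0,\mathcal L_1)\le4\cdot2^{-R}$.*

*Proof.* Let $\varphi$ be the standard normal density. Define the Hermite polynomials by $\sum_j\lambda^j\mathrm{He}_j(v)/j!=e^{\lambda v-\lambda^2/2}$. Comparing coefficients gives $\sum_j\lambda^j|\mathrm{He}_j(v)|/j!\le e^{\lambda|v|+\lambda^2/2}$ for $\lambda\ge0$. Put

$$P_a^b(v)=\sum_{j<R}\varrho^jM_j^b(a)\,\mathrm{He}_j(v)/j!.$$

Then $\int P_a^b\varphi=1$. With $\lambda=R^{-2}$, Lemma B.2 gives $|P_a^b(v)-1|\le e^{\lambda|v|+\lambda^2/2}-1$. So $P_a^b\ge0$ on $[-R,R]$, and the negative part of $P_a^b\varphi$ has mass at most

$$\int_{|v|>R}e^{\lambda|v|+\lambda^2/2}\varphi(v)\,dv\le2e^{1-(R-1)^2/2}\le2^{-R}.$$

Let $K_b(a)$ be the normalized positive part of $P_a^b\varphi$. It is within $2\cdot2^{-R}$ of $P_a^b\varphi$ in $L^1$.

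In the density of $\mathcal L_b$, first replace $K_b(a)$ by $P_a^b\varphi$. Then truncate

$$\varphi(v-\varrho a)=\varphi(v)\sum_i(\varrho a)^i\mathrm{He}_i(v)/i!$$

to the terms $i<R$. Since $\int|\mathrm{He}_i|\varphi\le\sqrt{i!}$ and $\varrho a\le1/4$, the omitted tail has $L^1$ norm at most $2^{-R}$. Also $\|P_a^b\varphi\|_1\le2$. So the two changes together cost at most $4\cdot2^{-R}$ in $L^1$.

For $b=0$, the resulting function, as a vector indexed by $y$, is

$$\varphi(v_0)\varphi(v_1)\sum_{i,j<R}\frac{\varrho^{i+j}\mathrm{He}_i(v_0)\mathrm{He}_j(v_1)}{i!\,j!}\,T_i^0(M_j^0).$$

For $b=1$ it is the same expression with $T_j^1(M_i^1)$ as the last factor. These agree by (3), so $\|\mathcal L_0-\mathcal L_1\|_1\le8\cdot2^{-R}$. □

### B.3 Even and odd keys

The twisted cycle below is in the spirit of Cai et al. (1992). The use of indistinguishable readable and lossy modes follows Peikert & Waters (2008). No computational assumption is involved here.

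A *key* is a vector $\tau\in\{\pm1\}^R$. It is *even* if $\prod_j\tau_j=1$, and *odd* otherwise. Define

$$(A_\tau\xi)_j=\xi_j-\tau_j\xi_{j+1}\quad(\xi_{R+1}:=\xi_1),\qquad c_j=\tau_j\cdots\tau_{R-1}\quad(c_R:=1).$$

Since $c_j=\tau_jc_{j+1}$ for $j<R$, we have

$$\langle c,A_\tau\xi\rangle=(c_1-\tau_R)\xi_1,\qquad A_\tau c=\Big(1-\prod_j\tau_j\Big)\mathbf e_R.\tag{4}$$

Put $\sigma=\sqrt R/(2\varrho)$ and $\hat c=c/\sqrt R$. With a fresh $\xi\sim\mathcal N(0,I_R)$ at each use, define

$$\mathrm{Enc}_\tau(a)=a\mathbf e_R+\sigma A_\tau\xi,\qquad \mathrm{Sim}_\tau(v)=\sigma A_\tau\big(\xi-\langle\xi,\hat c\rangle\hat c+v\hat c\big).$$

**Lemma B.4.**

1. *For even $\tau$, $\langle c,\mathrm{Enc}_\tau(a)\rangle=a$.*
2. *For odd $\tau$, $\mathrm{Enc}_\tau(a)$ has the law of $\mathrm{Sim}_\tau(V)$ with $V\sim\mathcal N(\varrho a,1)$.*
3. *Coordinate $j$ of $\mathrm{Enc}_\tau(a)$ is a function of $a$, $\xi$ and $\tau_j$ only.*

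*Proof.* For an even key, $c_1=\tau_R$, so part 1 follows from (4). For an odd key, (4) gives $\mathrm{Enc}_\tau(a)=\sigma A_\tau(\xi+\varrho a\hat c)$, and splitting $\xi$ along $\hat c$ proves part 2. Part 3 is immediate. □

Next we mask each coordinate. Put $t=4R^{37}$ and $D=(Rt)^2$, so that $p=2RD$. For real $g$, let $\Sigma(g)$ be a nearest even integer to $4Rg$ in $[-t,t]$. Fix signs $\zeta_1,\dots,\zeta_t$ with sum $\Sigma(g)$. Given a *mask* $\omega\in\{\pm1\}^D$, draw independent uniform *positions* $I_1,\dots,I_t\in[D]$, and put

$$\mathrm{Mask}_\omega(g)=\sum_{l\le t}\zeta_l\,\omega_{I_l}\mathbf e_{I_l}\in\mathbb Z^D.$$

This vector has $\ell_1$ norm at most $t$, and its inner product with $\omega$ is $\Sigma(g)$.

### B.4 The two random models

In world $b$, each cell independently receives:

- a uniform even key $\tau^b$;
- a uniform odd key $\tau^{1-b}$;
- $2R$ uniform masks $\omega^{i,j}$, for $i\in\{0,1\}$ and $j\in[R]$.

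These choices are independent and are made once. A datapoint is then generated as follows.

1. Choose a uniform cell. Draw $a\sim\nu_b$, and then independently $Y\sim Q^b_{z(a)}$ and $W\sim K_b(a)$.
2. Put $g^b=\mathrm{Enc}_{\tau^b}(a)$, with its Gaussian vector conditioned on $\|\xi\|_\infty\le R$. Put $g^{1-b}=\mathrm{Sim}_{\tau^{1-b}}(W)$.
3. Let $x\in\mathbb Z^p$ consist of the $2R$ blocks $\mathrm{Mask}_{\omega^{i,j}}(g_j^i)$.

**Lemma B.5.** *For every choice of keys and masks, this is a model over $\mathcal F_d^h$ with prior $\pi^b$ and matrix $Q^b$ on the first $h$ classes.*

*Proof.* We have $\|x\|_1\le2Rt\le p$. Let the cell's weight vector $w$ equal $c_j\omega^{b,j}$ on block $(b,j)$, where $c$ comes from $\tau^b$. Let it vanish on the other blocks.

The conditioning gives $|g_j^b|\le hR+2\sigma R\le R^{36}$. Hence $|\Sigma(g_j^b)-4Rg_j^b|\le1$, and Lemma B.4(1) yields $|\langle w,x\rangle-4Ra|\le R$. With thresholds $\theta_z=4zR^2+2R+\frac12$, the function $f$ therefore always returns $z(a)$.

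Given $a$, the label $Y$ is independent of the instance $X$. So its law given $X$ is exactly $Q^b_{f(X)}$. □

**Lemma B.6.** *For $1\le m\le R$, the laws of $m$ datapoints from one cell in the two worlds, averaged over keys and masks, are within TV distance $8m2^{-R}$.*

*Proof.* We modify world $b$ twice.

First, remove the conditioning on $\xi$, still drawing $Y\sim Q^b_{z(a)}$. This costs at most $2mRe^{-R^2/2}\le m2^{-R}$.

Second, make $\tau^b$ uniform odd instead of uniform even. To bound the cost, condition on all positions; they are independent of the other random choices. Call $j$ *fresh* if the $mt$ positions used in block $(b,j)$, across all $m$ datapoints, are distinct. Each $j$ independently fails to be fresh with probability at most $\binom{mt}{2}/D\le1/2$. So a fresh index exists except with probability $2^{-R}$.

Suppose $j$ is fresh. Each entry of $\omega^{b,j}$ is used at most once. The signs in block $(b,j)$ are therefore uniform and independent of the labels and of all other blocks. By Lemma B.4(3), the remaining data depend on $\tau^b$ only through $(\tau_i^b)_{i\ne j}$. This vector is uniform under either parity, so the two conditional laws coincide. The second change thus costs at most $2^{-R}$.

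Now both keys are uniform odd in both worlds. By Lemma B.4(2), the data can be generated by drawing $m$ i.i.d. triples $(Y,V_0,V_1)\sim\mathcal L_b$, setting $g^i=\mathrm{Sim}_{\tau^i}(V_i)$, and masking. This processing does not depend on $b$. By Lemma B.3, the modified worlds are within $4m2^{-R}$.

The total is at most $(2m+2+4m)2^{-R}\le8m2^{-R}$. □

*Proof of Proposition 3.2.* The cell indices have the same law in both worlds. For $N\le d$, some cell receives more than $R$ datapoints with probability at most $d\binom NRd^{-R}\le d/R!\le d2^{-R}$. Given the indices, different cells are independent. Summing Lemma B.6 over the occupied cells gives total distance at most $9d2^{-R}$. This is at most $1/d$, because $2^R\ge16d^2$. □

## C Upper Bounds

The *Natarajan dimension* of $\mathcal F$ is the largest size of a set on which one can prescribe two distinct labels per point so that $\mathcal F$ realizes every choice between them. A set is *fully shattered* if $\mathcal F$ realizes all of its labelings by $[k]$.

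### C.1 Dimensions bounded by a discriminator

Part 1 below is the usual birthday argument. Part 2 adapts the heavy and light elements used in lower bounds for closeness testing (see Diakonikolas & Kane, 2016).

**Lemma C.1.** *Suppose $\mathcal F$ has an $(n,\delta)$-discriminator with $\delta\le1/(4k)$.*

1. *Its Natarajan dimension is at most $k^2n^2$.*
2. *If $k\ge3$, every fully shattered set has size at most $10^4n^{3/2}$.*

*Proof.* Let $q^\pm=u\pm(\mathbf e_1-\mathbf e_2)/k$. Both have entropy $\log k-(2\log2)/k$, and their average is $u$.

(1) A set of size $V$ witnessing the dimension contains $V'\ge V/\binom k2$ points with the same pair of labels. Take $\mu$ uniform on these points, label them randomly from that pair, and give the two classes the rows $q^\pm$. Unless an instance repeats, the dataset has the baseline law. Hence $1/3\le\binom n2/V'$, which proves the claim.

(2) Take a fully shattered set of size $V$, and put $m=100n$ and $\lambda=m/V$. We may assume $\lambda\le1/4$, since otherwise $V<400n$.

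Independently, make each point *heavy* with probability $\lambda$. A heavy point has weight $1$ and class $3$. Every other point has weight $\lambda$ and a uniform class in $\{1,2\}$. Let $\mu$ be proportional to the weights, and give classes $1,2,3$ the rows $q^+,q^-,u$.

Except with probability $1/m$, at most $2m$ points are heavy. In that case the light points have $\mu$-mass at least $1/5$, so $H\le\log k-1/(4k)$.

Draw a Poisson number of labeled copies of each point, with mean equal to its weight. The total weight is at least $m$, so there are at least $n$ copies except with probability $2/m$. Apply the discriminator to the first $n$ copies in random order, accepting if there are too few. This distinguishes the experiment from its version with uniform labels, with advantage at least $1/3-3/m>1/4$.

In both experiments the points are independent. At a light point with $j$ copies, the likelihood ratio of the labels against uniform labels has mean $1$ and is at most $2^j$. It equals $1$ when $j\le1$. A point has $j$ copies with probability at least $\lambda/(e\,j!)$, because it may be heavy. So the $\chi^2$ divergence at one point is at most

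$$\sum_{j\ge2}\frac{(\lambda^j/j!)^2\,2^j}{\lambda/(e\,j!)}=\frac e\lambda\sum_{j\ge2}\frac{(2\lambda^2)^j}{j!}\le11\lambda^3.$$

Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality gives $1/16\le11V\lambda^3/2$. Thus $V^2\le88m^3$. □

### C.2 Estimating a symmetric level by excluding labels

The next proof adapts the halving of shattered sets used by Alon et al. (2021).

**Lemma C.2.** *If every fully shattered set has size at most $V$, where $V\ge1$, then $O_{k,\varepsilon}(V)$ datapoints suffice to estimate a symmetric noise level to within $\varepsilon$ with probability at least $2/3$.*

*Proof.* Condition on the instances $x_1,\dots,x_N$, where $N\ge V$. For $\mathcal G\subseteq\mathcal F$, let $\mathrm{sh}(\mathcal G)$ count the subsets of $[N]$ on which $\mathcal G$ realizes all labelings. For nonempty $\mathcal G$ we have $1\le\mathrm{sh}(\mathcal G)\le(eN/V)^V$.

Put $\mathcal G_{i,z}=\{f\in\mathcal G:f(x_i)=z\}$. Then

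$$\sum_z\mathrm{sh}(\mathcal G_{i,z})\le(k-1)\,\mathrm{sh}(\mathcal G).\tag{5}$$

Indeed, a set $T$ counted on the left omits $i$ and is shattered by $\mathcal G$. If it is counted $k$ times, then $\mathcal G$ also shatters $T\cup\{i\}$.

For each $f\in\mathcal F$, build a sequence $\bar y\in[k]^N$ as follows. Start with $\mathcal G=\mathcal F$. At step $i$, let $\bar y_i$ be the least $z$ minimizing $\mathrm{sh}(\mathcal G_{i,z})$. If $f(x_i)=\bar y_i$, call $i$ a *hit* and replace $\mathcal G$ by $\mathcal G_{i,\bar y_i}$.

The function $f$ stays in $\mathcal G$, and by (5) each hit multiplies $\mathrm{sh}(\mathcal G)$ by at most $1-1/k$. So there are at most $B=kV\log(eN/V)$ hits. The set of hits determines $\bar y$. When $B\le N$, the family $\mathcal Y$ of all these sequences therefore has size at most $(eN/B)^B$. It does not depend on the given labels.

Output

$$\hat\eta=(k-1)\min_{\bar y\in\mathcal Y}\frac1N\sum_i\mathbf 1\{Y_i=\bar y_i\}.$$

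Every average here has mean at least $\eta/(k-1)$. The one built from the true $f$ has mean at most $\eta/(k-1)+B/N$.

Put $\varepsilon'=\varepsilon/(2k)$. When $N/V$ is a large enough constant, $B/N\le\varepsilon'$ and $\log|\mathcal Y|\le\varepsilon'^2N$. By Hoeffding's inequality, all the averages are then within $\varepsilon'$ of their means, except with probability $2e^{-\varepsilon'^2N}\le1/3$. On this event, $|\hat\eta-\eta|\le\varepsilon$. □

### C.3 Estimating the whole matrix

**Lemma C.3.** *If the Natarajan dimension is at most $V$, where $V\ge1$, then $O_{k,\kappa,\varepsilon}(V)$ datapoints suffice to estimate $Q$ in every $\kappa$-regular model to within $\varepsilon$, up to a permutation of rows, with probability at least $2/3$.*

*Proof.* We may assume $\varepsilon<\kappa/(2\sqrt k)$. The graph dimension of a class is at most $O(\log k)$ times its Natarajan dimension (Ben-David et al., 1995). In particular, each family $\{f^{-1}(z):f\in\mathcal F\}$ has VC dimension $O(V\log k)$. By the VC theorem, $O_{k,\xi}(V)$ datapoints estimate all probabilities $\Pr(f'(X)=z,Y=y)$, for $f'\in\mathcal F$, to within any fixed $\xi$ with probability at least $2/3$.

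Choose $\hat f\in\mathcal F$ and a stochastic $\hat Q$ minimizing the empirical mean of $\|\mathbf e_Y-\hat Q_{\hat f(X)}\|_2^2$. This loss is a combination of $k^2$ such probabilities, with coefficients in $[0,2]$. For small enough $\xi$, the excess population loss thus satisfies

$$\mathbb E\|\hat Q_{\hat f(X)}-Q_{f(X)}\|_2^2\le\kappa\varepsilon^2/k.$$

For each $z$, some $z'$ has $\Pr(f=z,\hat f=z')\ge\kappa/k$, and hence $\|\hat Q_{z'}-Q_z\|_2\le\varepsilon$. For $z_1\ne z_2$, the identity $(Q_{z_1}-Q_{z_2})Q^{-1}=\mathbf e_{z_1}-\mathbf e_{z_2}$ gives $\|Q_{z_1}-Q_{z_2}\|_2\ge\kappa/\sqrt k>2\varepsilon$. So $z\mapsto z'$ is a permutation. □

## D Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* For $h\in\{2,k\}$, put $d=\lfloor n^{\vartheta_h}/(\log n)^{700k}\rfloor$. For large $n$, we have $d\ge n$ and $d^{1/\vartheta_h}(\log d)^{308k}\le n$. By Proposition 3.1, $\mathcal F_d^h$ has a polynomial-time $(n,\delta)$-discriminator, which ignores any surplus datapoints.

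Part 1 is Proposition 3.2 with $h=k$.

For part 2, apply Proposition 3.2 with $h=2$, priors $(\frac12,\frac12)$, and flip probabilities $0$ and $1/3$. Both pairs are $\frac12$-regular. Then replace each datapoint independently by $(\star_z,z)$ with probability $1/k$ for each $z\ge3$. This yields models with pairs $(u,I)$ and $(u,Q^*)$, and it does not increase TV distance. □

*Proof of Theorem 2.4.* The upper bounds follow from Lemmas C.1–C.3. For $k=2$, note that the largest size of a fully shattered set is the Natarajan dimension.

For the lower bound on $N_{\rm sym}$, apply Theorem 2.3(1) to uniform priors and symmetric levels $0$ and $1/3$. Both pairs are regular with a constant depending only on $k$. For $N_{\rm mat}$, apply Theorem 2.3(2). Both of its pairs are $(1/k)$-regular, and under any row permutation their matrices differ by at least $1/3$ in some entry.

In either case, an estimator with error at most $1/10$ and success probability $2/3$ would distinguish the two laws with advantage at least $1/3$. This is impossible when their TV distance is at most $1/n<1/3$. □
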